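# A Nearly Optimal Algorithm with Additive Switching Cost for Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known regret-optimal algorithms for reinforcement learning (RL) with general function approximation change their policy $\tilde O(dH)$ times, where $d$ is the eluder dimension and $H$ is the horizon. We show that this product can be replaced by a sum. Our algorithm, Soft Damped Q-Learning with UCB (SDQL-UCB), combines (1) a randomized policy derived from a soft optimistic value function, (2) a damped value update, and (3) a switching rule whose cost is bounded by a packing argument. It keeps the variance-dependent leading regret $\tilde O(\sqrt{d\log N\cdot H\,\mathrm{Var}_K})$ and switches $O(d+H\log A\log N)$ times, even if an adaptive adversary chooses the initial states. Here $N$ is the covering number of the class and $A$ is the number of actions. With a fixed initial state, $\tilde O(H\log A)$ switches suffice. We also prove that $\tilde\Omega(d+H\log N)$ switches are necessary for this regret guarantee under adversarial initial states.

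## 1 Introduction

In many uses of RL, collecting data with a running policy is cheap and replacing the policy is expensive. The number of replacements is called the switching cost (Bai et al., 2019). In linear MDPs of dimension $d$, it can be reduced to $\tilde O(dH)$ (Wang et al., 2021; Gao et al., 2021). This remains true when the regret must be minimax optimal (He et al., 2023) or variance-dependent (Zhao et al., 2026).

Zhao, He and Gu (2024) extended this picture to general function classes. Their algorithm MQL-UCB has leading regret $\tilde O(\sqrt{d\log N\cdot H\,\mathrm{Var}_K})$ and switching cost $O(dH)$, where $d$ is now the generalized eluder dimension. They also proved that $\tilde\Omega(dH)$ switches are needed in linear MDPs, even with randomized policies.

In a linear class, however, $d$ and $\log N$ agree up to logarithms, so that lower bound does not say which of the two is responsible. For nonlinear classes they can be far apart. Sparse linear classes, for example, have $d$ of the order of the ambient dimension and $\log N$ of the order of the sparsity. This raises a question:

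> *Does optimal regret require a number of switches proportional to the eluder dimension at every stage?*

We show that only the first stage has to pay for the eluder dimension. Our contributions are as follows.

- We design a randomized policy and a damped update with the following property. Once the data show that the policy has stopped being informative, one update shrinks the confidence interval at the second stage by a factor $1-\Omega(1/(H\log A))$ on average. This holds no matter at which later stages the information was gained.
- We show that completeness allows this to happen only $O(H\log A\log N)$ times. The result is a switching cost of $O(d+H\log A\log N)$ with the leading regret of MQL-UCB (Theorem 4.1).
- We prove that both $d$ and $H\log N$ are necessary up to logarithms, and that deterministic policies cannot beat $dH$ (Theorem B.1).

**Table 1.** Leading regret and switching cost, up to logarithmic factors. The total reward of an episode is at most 1, and all stages have dimension $d$.

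| Algorithm | Regret | # of switches | Model class |
|---|---|---|---|
| LSVI-UCB++ (He et al., 2023) | $d\sqrt{HK}$ | $dH$ | Linear |
| VA-LSVI-UCB++ (Zhao et al., 2026) | $d\sqrt{H\,\mathrm{Var}_K}$ | $dH$ | Linear |
| VO$Q$L (Agarwal et al., 2023) | $\sqrt{d\log N\cdot HK}$ | $d^2H$ | General |
| MQL-UCB (Zhao et al., 2024) | $\sqrt{d\log N\cdot H\,\mathrm{Var}_K}$ | $dH$ | General |
| **SDQL-UCB** (Theorem 4.1) | $\sqrt{d\log N\cdot H\,\mathrm{Var}_K}$ | $d+H\log A\log N$ | General |
| **SDQL-UCB**, fixed initial state (Corollary 4.2) | $\sqrt{d\log N\cdot H\,\mathrm{Var}_K}$ | $H\log A$ | General |

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The projection of $x$ onto $[a,b]$ is $[x]_{[a,b]}$. Inequalities between functions are pointwise. The symbol $\tilde O$ hides polylogarithmic factors in $K$, $H$ and $1/\delta$, and in examples also in the size parameters. It does not hide $\log A$ or log-covering numbers. The letter $C$ denotes a constant that depends only on the constants $L$ and $C_0$ below.

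## 2 Preliminaries

### 2.1 Time-Inhomogeneous Episodic MDP

The MDP has horizon $H\ge2$, a state space $\mathcal S$, $A\ge2$ actions, transition kernels $\mathbb P_h$ and deterministic rewards $r_h\ge0$. Kernels and rewards are unknown. From any state and stage, the total reward of a trajectory is at most 1. We take $\mathcal S$ countable to avoid measurability issues, and no bound depends on its size.

For $z=(s,a)$ and $g:\mathcal S\to\mathbb R$, let $\mathbb P_hg(z)$ and $\mathbb V_hg(z)$ be the mean and variance of $g$ at the next state. Put $\mathcal T_hg=r_h+\mathbb P_hg$. The optimal value functions are $V_h^*$ and $Q_h^*$.

A policy is a rule for acting within one episode. It may randomize and may use the history of that episode. In episode $k\in[K]$ the learner deploys a policy $\pi^k$. An adversary who sees the whole past picks $s_1^k$, and the learner then visits the pairs $z_h^k=(s_h^k,a_h^k)$.

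**Definition 2.1.** The regret is $\mathrm{Regret}(K)=\sum_{k}\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big)$. The switching cost is the number of $k<K$ with $\pi^{k+1}\ne\pi^k$.

Reusing a randomized policy is not a switch. This is the convention in the lower bound of Zhao et al. (2024).

### 2.2 Function Classes and Covering Numbers

**Assumption 2.2 (Completeness).** The learner knows classes $\mathcal F_h$ of functions of $z$ with values in $[0,L]$, where $L\ge1$ is a constant. For every $g:\mathcal S\to[0,1]$, we have $\mathcal T_hg\in\mathcal F_h$.

**Definition 2.3 (Generalized eluder dimension; Agarwal et al., 2023).** Given points $z_i$ with weights $\bar\sigma_i$, put $\|\phi\|^2=\sum_i\phi(z_i)^2/\bar\sigma_i^2$ and
$$D(z)=\sup_{f,f'\in\mathcal F_h}\frac{|f(z)-f'(z)|}{\sqrt{\|f-f'\|^2+1}}.$$
Let $D_i$ be this function for the first $i-1$ points. The dimension $d_h$ is the supremum of $\sum_i\min\{1,D_i(z_i)^2/\bar\sigma_i^2\}$ over sequences of at most $K$ points with $\bar\sigma_i\ge\alpha:=(KH)^{-1/2}$. We set $d=\max\{1,H^{-1}\sum_hd_h\}$.

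**Definition 2.4 (Bonus oracle and covers).** For each dataset, an oracle returns a function $\bar D$ from a class $\mathcal B$ with $D\le\bar D\le C_0D$, where $C_0\ge1$ is a constant. We fix sup-norm $\epsilon$-covers $\mathcal C_h\subseteq\mathcal F_h$ of sizes $N_h\le N$, and an $\epsilon$-cover of $\mathcal B$ of size at most $N_b$. We assume $N_h,N_b\ge2$.

**Remark 2.5.** This is the setting of Zhao et al. (2024), except that their second-moment completeness is not needed.

## 3 Algorithm and Key Techniques

SDQL-UCB maintains optimistic and pessimistic functions $Q_h\ge\check Q_h$ and a bonus $b_h$. These change only at updates. An *epoch* is the set of episodes between two updates. The parameters are
$$p=2H\log A,\qquad M=32H,\qquad \epsilon=(20LK^2Hp)^{-1},\qquad J=\lfloor LC_0^2d_1+32p\log_2N_1\rfloor+1,$$
$$\beta=\log\frac{100LKH^2N^2}{\delta},\qquad B=\beta+(J+1)\log(10N^3N_b),$$
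$$\gamma=MB/\beta,\qquad \Gamma=100C_0LHM\sqrt\beta\,\log(12K/\delta).$$

### 3.1 Soft Optimistic Value Function

Let $y_h=Q_h-\check Q_h$. For $h\ge2$ define
$$\check V_h(s)=\max_a\check Q_h(s,a),\qquad x_h(s,a)=\big(Q_h(s,a)-\check V_h(s)\big)_+,$$
$$W_h(s)=\Big(\sum_ax_h(s,a)^p\Big)^{1/p},\qquad V_h=\check V_h+W_h.\tag{3.1}$$
All functions are zero at stage $H+1$. The $p$-norm inflates the maximum by at most $A^{1/p}$, and $A^{H/p}=\sqrt e$.

The deployed policy is greedy for $Q_1$ at stage 1 and then enters an *exploring* mode. In that mode it takes action $a$ with probability
$$\omega_h(a\mid s)=A^{-1/p}\Big(\frac{x_h(s,a)}{W_h(s)}\Big)^p\frac{W_h(s)}{y_h(s,a)},\tag{3.2}$$
read as 0 when $x_h(s,a)=0$. Since $x_h\le y_h$, Hölder's inequality gives
$$\sum_a\omega_h(a\mid s)\le A^{-1/p}\sum_a\big(x_h(s,a)/W_h(s)\big)^{p-1}\le1.$$
With the remaining probability the policy *commits*: it acts greedily for $\check Q$ at this stage and all later ones. The factor $1/y_h$ in (3.2) makes an action with a large possible loss proportionally rare.

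We call a step *recorded* if it is at stage 1 or its action was drawn from $\omega$. Only recorded steps are used as data.

### 3.2 Weighted Regression

Let $D_{k,h}$ and $\bar D_{k,h}$ be computed from the stage-$h$ samples $(z_i,r_i,s_i',\bar\sigma_i)$ recorded before episode $k$. The *current bonus* is
$$u_{k,h}=50M\sqrt\beta\,(\bar D_{k,h}+\epsilon).$$
For $g:\mathcal S\to[0,M]$, we estimate $\mathcal T_hg=M\mathcal T_h(g/M)-(M-1)\mathcal T_h0$ by
$$\hat{\mathcal T}_hg=M\hat f[g]-(M-1)\hat f[0],\qquad \hat f[g]\in\arg\min_{f\in\mathcal C_h}\sum_i\frac{\big(f(z_i)-r_i-g(s_i')/M\big)^2}{\bar\sigma_i^2}.$$

A step recorded at $z=z_h^k$ with reward $r$ receives the weight $\bar\sigma_{k,h}=\sigma_{k,h}/M$, where
$$\sigma_{k,h}^2=2v_h(z)+\gamma\big(y_h(z)+u_{k,h}(z)\big)+M^2\alpha^2,\tag{3.3}$$
$$v_h(z)=\Big[\hat{\mathcal T}_h(\check V_{h+1}^2)(z)-r-(\check Q_h(z)-r)^2\Big]_{[0,1]}.$$
The regression inside $v_h$ is the one computed at the latest update.

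### 3.3 Damped Update

Initially $\check Q_h=0$, $Q_h=19\sum_{j=0}^{H-h}A^{j/p}$ and $b_h=\infty$. An update before episode $k$ runs through $h=H,\dots,1$. Primes denote the new functions.

Let $\tilde D_{k,h}$ be a cover element within $\epsilon$ of $\bar D_{k,h}$, and put $b_h'=\min\{b_h,\,50M\sqrt\beta(\tilde D_{k,h}+2\epsilon)\}$. Because $D_{k,h}$ is nonincreasing in $k$,
$$50M\sqrt\beta\,(D_{k,h}+\epsilon)\le b_h'\le 3C_0u_{i,h}\qquad\text{for all }i\le k.\tag{3.4}$$

For $h\ge2$, we magnify the change at the next stage by $p$, back it up, and then take a step of size $1/p$:
$$\tilde V_{h+1}=\max\big\{\check V_{h+1},\ V_{h+1}-p(V_{h+1}-V_{h+1}')\big\},$$
$$\tilde Q_h=\big[\hat{\mathcal T}_h\tilde V_{h+1}+19b_h'\big]_{[\check Q_h,Q_h]},\qquad Q_h'=\Big(1-\frac1p\Big)Q_h+\frac1p\tilde Q_h.\tag{3.5}$$
The decrease that we want to propagate has order $W/p$. Damping divides the regression error by $p$ too, so that the error cannot erase this decrease.

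Stage 1 and the pessimistic functions are not damped:
$$Q_1'=\big[\hat{\mathcal T}_1V_2'+19b_1'\big]_{[\check Q_1,Q_1]},\qquad \check Q_h'=\big[\hat{\mathcal T}_h\check V_{h+1}'-b_h'\big]_{[\check Q_h,\,\min\{1,Q_h'\}]}.\tag{3.6}$$

### 3.4 Rare Policy Switching

Let $U_k$ be the sum of $u_{k,h}(z_h^k)$ over the recorded steps of episode $k$ with $h\ge2$. Let $I$ be the set of episodes played so far in the current epoch. The epoch ends when either of the following holds:
$$\sum_{i\in I}\bar D_{i,1}(z_1^i)^2/\bar\sigma_{i,1}^2\ge1,\tag{S1}$$
$$\sum_{i\in I}W_2(s_2^i)\ge5000C_0\Big(\Gamma+\sum_{i\in I}U_i\Big).\tag{S2}$$
Rule (S1) is a version of the MQL-UCB rule, restricted to stage 1. Rule (S2) handles all later stages at once. It fires when the uncertainty being collected no longer pays for the width of the confidence interval.

> **Algorithm 1 (SDQL-UCB).**
> 1. Initialize as in Section 3.3 and perform one update with no data.
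> 2. For $k=1,\dots,K$:
>    - Run the policy of Section 3.1 and store the recorded steps with weights (3.3).
>    - If (S1) or (S2) holds, and fewer than $J$ updates have followed the initial one, perform an update and start a new epoch.

## 4 Main Results

Let $\mathrm{Var}_K$ be the smaller of
$$\sum_{k,h}\mathbb V_hV_{h+1}^{\pi^k}(z_h^k)\qquad\text{and}\qquad\sum_{k,h}\mathbb V_hV_{h+1}^*(z_h^k).$$
Here $V_{h+1}^{\pi^k}$ is the value of $\pi^k$ in the mode it has after stage $h$. The first sum is the quantity used by Zhao et al. (2024). By the law of total variance, each episode contributes at most 1 to it in expectation. Lemma F.1 then gives $\mathrm{Var}_K=\tilde O(K+H)$ with high probability.

**Theorem 4.1.** Let Assumption 2.2 hold and let $\delta\in(0,1)$. For any adaptive choice of initial states, the switching cost of SDQL-UCB is at most
$$J=O\big(d_1+H\log A\cdot\log N_1\big).$$
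With probability at least $1-\delta$,
$$\mathrm{Regret}(K)=\tilde O\Big(\sqrt{d\log N\cdot H\,\mathrm{Var}_K}+dH^3J\log(NN_b)\Big).$$

The switching cost involves only the class of the first stage. MQL-UCB pays $\sum_hd_h$ instead. By Theorem B.1, our bound is optimal up to the factor $\log A$ and other logarithms. As in the original analysis of MQL-UCB, the covers are taken at an inverse polynomial scale.

**Corollary 4.2.** If the initial state is fixed, the same regret bound holds with switching cost $J=O(H\log A\cdot\log(1/\epsilon))$.

*Proof.* Prepend a stage with zero reward that always leads to the initial state. Its class consists of the constants in $[0,1]$. Hence $d_1=O(\log(KH))$ and $N_1=O(1/\epsilon)$, and the new stage adds neither regret nor variance. ∎

**Remark 4.3 (Sparse linear MDPs).** Suppose a linear MDP in dimension $n$ uses only $m$ unknown coordinates. The class of bounded $m$-sparse linear functions has $d=\tilde O(n)$ and $\log N=\tilde O(m)$. The switching cost falls from $\tilde O(nH)$ to $\tilde O(n+mH\log A)$.

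**Remark 4.4 (Large action sets).** One may keep, at each state and stage, only the greedy actions of a $1/(KH)$-cover of $\mathcal F_h$. Since $Q_h^*\in\mathcal F_h$, this costs at most 2 in regret. With the variance of the played policies as $\mathrm{Var}_K$, the switching cost is therefore $O(d_1+H\log^2N)$ for any action set.

**Remark 4.5 (What is given up).** MQL-UCB uses deterministic Markov policies. Ours are randomized and remember one bit, the mode. Randomization is necessary, but we do not know whether the bit is. The additive regret term of MQL-UCB is at least of order $d^2H^3\log N\log(NN_b)$. When all stages have the same dimension, ours is no larger if $d\ge H\log A$. Otherwise it can be larger by a factor $H\log A/d$.

## 5 Conclusion and Future Work

Under completeness, and with polynomially many actions, variance-adaptive optimal regret has switching complexity $\tilde\Theta(d+H\log N)$. The eluder dimension is paid once, at the stage where the adversary chooses the state. Natural next steps are to remove the factor $\log A$ and to reach the same bound with Markov policies.

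## A Additional Related Work

### A.1 Optimal Regret with Function Approximation

Our regression analysis adapts known techniques. Splitting a target into $V^*$ and a small remainder, and keeping the estimates monotone, go back to Azar et al. (2017). He et al. (2023), Agarwal et al. (2023) and Zhao et al. (2024) developed these ideas for function approximation. Weights that depend on the uncertainty come from Zhou and Gu (2022). Zhao et al. (2026) apply the same splitting to squared targets, as we do. VO$Q$L also uses a policy that changes mode during an episode.

### A.2 RL with Low Switching Cost

For general classes, Kong et al. (2021) obtained $\tilde O(d^2H)$ switches. Xiong et al. (2023) obtained $\tilde O(dH)$, with regret that is not optimal in $H$.

Randomized policies are known to help when initial states are not adversarial. About $H$ deployments suffice for near-optimal regret in tabular MDPs (Zhang et al., 2022) and for finding a good policy in linear MDPs (Huang et al., 2022). Hu et al. (2026) use $O(H\log\log K)$ calls to model-based oracles, with regret of order $K^{3/4}$ in linear MDPs.

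Three of our ingredients have relatives elsewhere. Ruan et al. (2021) sample arms in proportion to a high power of their uncertainty. The factor $1/y_h$ resembles inverse gap weighting (Abe and Long, 1999). Averaging value estimates under a soft maximum is familiar from policy optimization (Abbasi-Yadkori et al., 2019).

## B Lower Bounds for the Switching Cost

**Theorem B.1.** Each item describes a family of deterministic MDPs and a fixed sequence of initial states. The members of a family satisfy Assumption 2.2 with common classes. Items (a) and (b) allow arbitrary policies.

(a) Let $K=nT$ with $T\ge64$. There is a family with $A=2$, $\max_hd_h=\tilde O(n)$ and $\log N=O(\log(n/\epsilon))$ with the following property. Any algorithm with expected regret at most $\sqrt T/200$ on every member makes at least $n/2$ switches in expectation on some member.

(b) Let $m$ divide $K\ge2$, let $q=\lceil3\log_2K\rceil$, and let $H\ge2q$. There is a family with $A=2$ and $\max_hd_h,\log N=\tilde O(m)$ with the following property. Any algorithm with expected switching cost at most $mH/(4q)$ on every member has expected regret at least $K/2-1$ on some member.

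(c) There is a family with a fixed initial state, $A=n\ge2$, $\max_hd_h=\tilde O(n)$ and $\log N=O(\log(n/\epsilon))$ with the following property. Any algorithm that deploys deterministic policies, and has expected switching cost at most $(n-1)H/8$ on every member, has expected regret at least $K/4$ on some member.

**Remark B.2.** On deterministic MDPs $\mathrm{Var}_K=0$. The regret bounds of MQL-UCB and of Theorem 4.1, with $\delta=1/K$, are then polylogarithmic in $K$. Items (a) and (b) show that any algorithm with such a guarantee needs $\tilde\Omega(d+H\log N)$ switches. This holds in the range $\log N\lesssim d$, for $K$ large and $H\gtrsim\log K$.

On the family in (c), Corollary 4.2 gives $\tilde O(H)$ switches, whereas MQL-UCB needs $\Omega(nH)$. Item (b) is the construction of Zhao et al. (2024). We include its proof to cover policies with memory.

## C Proof of Theorem 4.1

The lemmas of this section are proved in Appendix E. We write $\mathbb E_k$ for expectation given the past and $s_1^k$, and $b^\flat=\min\{b,1\}$.

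### C.1 High Probability Events

**Lemma C.1 (Monotonicity).** Every update satisfies
$$0\le\check Q_h\le\check Q_h'\le Q_h'\le Q_h\le M,\qquad 0\le\check V_h\le\check V_h'\le V_h'\le V_h\le M,\qquad \check Q'_h\le1.$$
All regression targets at stage $h$ lie in a nonrandom set $\mathcal G_h$ of at most $e^{B-\beta}$ functions with values in $[0,M]$.

**Lemma C.2 (Regression).** With probability at least $1-\delta/2$, the following holds at every update and stage. Let $g\in\mathcal G_h$ and $g_0\in\{0,V_{h+1}^*,(V_{h+1}^*)^2\}$. Suppose every stage-$h$ sample recorded so far satisfies
$$\mathbb V_hg_0(z_i)\le4\sigma_i^2,\qquad \mathbb V_h(g-g_0)(z_i)\le4\sigma_i^2\beta/B.$$
Then $|\hat{\mathcal T}_hg-\mathcal T_hg|\le b_h'$.

Let $Y_k$ be the sum of $y_h(z_h^k)$ over the recorded steps of episode $k$ with $h\ge2$.

**Lemma C.3.** With probability at least $1-\delta/2$, the following holds for every interval $I$ of episodes and each of the sequences $X_k=W_2(s_2^k)$, $U_k$, $Y_k$:
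$$\sum_{k\in I}X_k\le2\sum_{k\in I}\mathbb E_kX_k+2\Gamma,\qquad \sum_{k\in I}\mathbb E_kX_k\le2\sum_{k\in I}X_k+2\Gamma.$$

From now on we work on the events of Lemmas C.2 and C.3.

By (3.3), every recorded step satisfies
$$\bar\sigma_{k,h}\ge\alpha,\qquad D_{k,h}(z_h^k)/\bar\sigma_{k,h}^2\le\sqrt\beta/B\le1.\tag{C.1}$$
Since $D\le L$, each ratio $D_{k,h}^2/\bar\sigma_{k,h}^2$ is at most $L$. Definition 2.3 therefore gives
$$\sum_{k:\ (k,h)\text{ recorded}}D_{k,h}(z_h^k)^2/\bar\sigma_{k,h}^2\le Ld_h.\tag{C.2}$$

### C.2 Optimism and Pessimism

**Lemma C.4.** After every update, and for all $h$,
$$\mathcal T_h\check V_{h+1}-2b_h^\flat\le\check Q_h\le\mathcal T_h\check V_{h+1},\qquad Q_h\ge\mathcal T_hV_{h+1}+18b_h^\flat.\tag{C.3}$$
Consequently $\check Q_h\le Q_h^*\le Q_h$, and
$$y_h\ge\mathbb P_hW_{h+1}+18b_h^\flat.\tag{C.4}$$
Moreover, $|v_h-\mathbb V_h\check V_{h+1}|\le y_h$ and $Q_1\le\mathcal T_1V_2+20b_1$.

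### C.3 Cost and Progress of the Soft Policy

Fix an epoch with policy $\pi$. Let $V_h^\pi$ be its value in the exploring mode. Let $\mathbb E^\pi_s$ denote expectation when $\pi$ starts exploring from $s_2=s$, and let $\chi_h$ indicate that step $h$ is recorded. Put $\ell=\log(e^2MK)$.

**Lemma C.5 (Cost).** For all $s$ and all $h\ge2$,
$$\mathbb E_s^\pi[\chi_hy_h(z_h)]\le W_2(s),\qquad 18\,\mathbb E_s^\pi\sum_{h'\ge2}\chi_{h'}b_{h'}^\flat(z_{h'})\le W_2(s),\qquad V_h-V_h^\pi\le\ell W_h+\frac1K.$$

**Lemma C.6 (Progress).** Let primes refer to the update that ends the epoch. For all $s$,
$$p\big(W_2(s)-W_2'(s)\big)\ge\frac12W_2(s)-90\,\mathbb E_s^\pi\sum_{h\ge2}\chi_hb_h'(z_h).$$

The next lemma limits how often such progress can occur. It uses completeness but not the eluder dimension.

**Lemma C.7 (Packing).** Let $M\ge w_1\ge w_1'\ge w_2\ge\dots\ge w_n\ge w_n'\ge0$ be functions on $\mathcal S$. Let $\nu_1,\dots,\nu_n$ be distributions on state–action pairs such that, for every $m$,
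$$\nu_m\big(\mathbb P_1(w_m-w_m')\big)\ge\frac{1}{4p}\nu_m(\mathbb P_1w_m),\qquad \nu_m(\mathbb P_1w_m)\ge\frac MK.$$
Then $n\le32p\log_2N_1$.

### C.4 Proof of the Switching Bound

The algorithm makes at most $J$ switches by construction. We must show that this cap is never reached, so that both rules are always obeyed.

By (C.2), at most $LC_0^2d_1$ updates are caused by (S1).

Now consider an update caused by (S2), at the end of an epoch $I$. Put
$$\mathcal W=\sum_{i\in I}\mathbb P_1W_2(z_1^i),\qquad \mathcal U=\sum_{i\in I}\mathbb E_iU_i.$$
Lemma C.3 and (S2) give
$$2\mathcal W+2\Gamma\ge5000C_0\Big(\Gamma+\sum_{i\in I}U_i\Big),\qquad \mathcal U\le2\Big(\Gamma+\sum_{i\in I}U_i\Big).$$
Hence $\mathcal W\ge1200C_0\,\mathcal U$ and $\mathcal W\ge\Gamma\ge M$.

Integrate Lemma C.6 against $\mathbb P_1(\cdot\mid z_1^i)$, bound $b_h'$ by $3C_0u_{i,h}$ using (3.4), and sum over $i\in I$. This yields
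$$p\sum_{i\in I}\mathbb P_1(W_2-W_2')(z_1^i)\ge\frac{\mathcal W}2-270C_0\,\mathcal U\ge\frac{\mathcal W}4.$$
So the uniform distribution on the list $(z_1^i)_{i\in I}$ satisfies both conditions of Lemma C.7. The functions $W_2$ decrease from update to update by Lemma C.1. Therefore at most $32p\log_2N_1$ updates are caused by (S2). The two counts add up to less than $J$.

### C.5 Proof of the Regret Bound

Write $\sum_{\rm rec}$ for a sum over all recorded steps. Each function is the one in force during the episode in question. Put
$$S=\sum\nolimits_{\rm rec}u_{k,h}(z_h^k),\qquad Z=S+J\Gamma.$$

*Step 1: the regret is at most $C\ell Z$.* There are at most $J$ epochs, and (S2) is false before the last episode of each. Since $W_2\le\Gamma$, we get $\sum_kW_2(s_2^k)\le CZ$. Lemma C.3 then gives
$$\sum_k\mathbb P_1W_2(z_1^k)\le CZ.\tag{C.5}$$

Adding sample $i$ at stage 1 multiplies $\|f-f'\|^2+1$ by at most $1+D_{i,1}(z_1^i)^2/\bar\sigma_{i,1}^2$. Suppose episode $k$ lies in an epoch that began at $k_0$. Rule (S1) has not fired since $k_0$, so $D_{k_0,1}^2\le eD_{k,1}^2$. The definition of $b_1$ now gives
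$$b_1\le3C_0u_{k,1}.\tag{C.6}$$

The first action is greedy for $Q_1$. By Lemmas C.4 and C.5,
$$V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\le Q_1(z_1^k)-\mathcal T_1V_2^{\pi^k}(z_1^k)\le20b_1(z_1^k)+\ell\,\mathbb P_1W_2(z_1^k)+\frac1K.$$
Summing, and using (C.5) and (C.6), we obtain $\mathrm{Regret}(K)\le C\ell Z$.

*Step 2: the total weight.* At stage 1, Lemma C.4 gives $y_1\le22b_1+\mathbb P_1W_2$. For the later stages, Lemma C.5 gives $\mathbb E_kY_k\le H\,\mathbb P_1W_2(z_1^k)$. Together with Lemma C.3, (C.5) and (C.6), this shows $\sum_{\rm rec}y_h(z_h^k)\le CHZ$.

We have $\mathbb Vg\le2\mathbb Vg'+2\mathbb P|g-g'|$ whenever $|g-g'|\le1$. At a recorded step, Lemmas C.4 and C.5 therefore give
$$v_h\le\mathbb V_h\check V_{h+1}+y_h\le2\mathbb V_hV_{h+1}^*+3y_h,\qquad \mathbb V_hV_{h+1}^*\le2\mathbb V_hV_{h+1}^{\pi^k}+2\ell y_h+\frac2K.$$
Insert these bounds into (3.3), and note that $KHM^2\alpha^2=M^2\le\gamma Z$. We obtain
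$$\sum\nolimits_{\rm rec}\sigma_{k,h}^2\le C\big(\mathrm{Var}_K+(\gamma+\ell)HZ\big).$$

*Step 3: solving for $Z$.* By Cauchy–Schwarz and (C.2),
$$S\le C\sqrt{\beta dH\sum\nolimits_{\rm rec}\sigma_{k,h}^2}+50M\sqrt\beta\,KH\epsilon.$$
The last term is at most $\Gamma$. Hence
$$Z\le C\sqrt{\beta dH\,\mathrm{Var}_K}+C\sqrt{\beta dH^2(\gamma+\ell)Z}+2J\Gamma.$$
Since $Z\le a\sqrt Z+c$ implies $Z\le a^2+2c$,
$$Z\le C\Big(\sqrt{\beta dH\,\mathrm{Var}_K}+\beta dH^2(\gamma+\ell)+J\Gamma\Big).$$
Finally, $\beta=\tilde O(\log N)$, $\beta\gamma=32HB=\tilde O(HJ\log(NN_b))$ and $\Gamma=\tilde O(H^2\sqrt{\log N})$. Substituting these into Step 1 proves the theorem. ∎

## D Proof of Theorem B.1

Consider any class of $[0,2]$-valued functions on $n'$ pairs. It satisfies $D(z)^2\le1/(t_z+1/4)$, where $t_z$ is the sum of $\bar\sigma_i^{-2}$ over samples at $z$. Its dimension is thus $O(n'\log(KH))$. This gives all three dimension bounds. Below, $\bot$ is an absorbing state with zero reward.

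**(a)** The states are $1,\dots,n$ and $\bot$, and every transition goes to $\bot$. In the MDP $\mathcal M_j$, $0\le j\le n$, only stage 1 has rewards. For $s\in[n]$ they are $r^j(s,0)=1/2$ and $r^j(s,1)=\mathbb 1\{s=j\}$. Take $\mathcal F_1=\{r^j+c:0\le j\le n,\ c\in[0,1]\}$, and constants at later stages. Block $j\in[n]$ consists of $T$ consecutive episodes with initial state $j$.

Fix $j\ge1$. Let $\theta$ be the probability with which the first policy of block $j$ plays action 1 at state $j$. Let $E$ be the event that there is no switch inside the block. Write $\Pr_i$ for the law under $\mathcal M_i$.

On $E\cap\{\theta\ge T^{-1/2}\}$, the regret in $\mathcal M_0$ is at least $\sqrt T/2$. This event therefore has $\Pr_0$-probability at most $0.01$.

Let $T'=\lfloor\sqrt T/4\rfloor\ge\sqrt T/8$. Let $E'$ be the event that $\theta<T^{-1/2}$ and that the first $T'$ episodes of the block contain neither a switch nor action 1 at stage 1. A union bound gives
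$$\Pr\nolimits_0(E,\ \theta<T^{-1/2})\le\Pr\nolimits_0(E')+1/4.$$
The two MDPs produce the same observations until action 1 is played at state $j$, so $\Pr_0(E')=\Pr_j(E')$. On $E'$ the regret in $\mathcal M_j$ is at least $T'/4$, so $\Pr_j(E')\le0.16$.

Thus $\Pr_0(E)\le0.42$. Summing over the $n$ blocks proves (a).

**(b)** The states are $1,\dots,m$ and $\bot$. Each state $j\in[m]$ has an independent, uniformly random correct action at each stage. A correct action keeps the state at $j$, and a wrong one leads to $\bot$. The correct action at stage $H$ earns 1, and all other rewards are zero. The classes contain all $[0,2]$-valued functions. Block $j$ consists of $K/m$ episodes that start at $j$.

A *segment* is a maximal run of one policy within a block. The *depth* is the largest number of initial correct actions in an episode of the block so far. Suppose a segment starts at depth $t$. Given the past, the correct actions at stages $t+2,\dots,H$ are still uniform. So each run of the segment's policy reaches depth $t+q+1$ with probability at most $2^{-q}$.

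There are at most $K$ segments, each with at most $K$ runs. Outside an event of probability $K^22^{-q}\le1/K$, no segment raises the depth by more than $q$. A block that earns any reward then contains at least $H/q-1\ge H/(2q)$ switches. The expected number of blocks with that many switches is at most $m/2$. The expected total reward is therefore at most $K/2+1$, while the optimum is $K$.

**(c)** Use the construction of (b) with $m=1$ and $n$ actions. Each $\mathcal T_hg$ is constant except at one pair. The class of all such $[0,2]$-valued functions has $\log N=O(\log(n/\epsilon))$.

Let $\tau_h$ be the number of distinct wrong actions tried at stage $h$ before the correct one. If the learner never finishes, extend its search arbitrarily. The $\tau_h$ are independent and uniform on $\{0,\dots,n-1\}$. By symmetry, $\sum_h\tau_h\ge(n-1)H/2$ with probability at least $1/2$.

A deterministic policy has a single trajectory, so earning any reward takes at least $\sum_h\tau_h$ switches. By Markov's inequality, the learner makes $(n-1)H/2$ or more switches with probability at most $1/4$. It therefore earns nothing with probability at least $1/4$. ∎

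## E Proof of Lemmas in Appendix C

### E.1 Proof of Lemma C.1

Initially $Q_h,V_h\le19\sqrt e\,H\le M$. The inequalities for $Q$ and $\check Q$ are enforced by the projections in (3.5) and (3.6). They imply $\check V_h\le\check V_h'\le V_h'$.

Let $\Phi(v,\mathbf q)=v+\|(\mathbf q-v)_+\|_p$, which is nondecreasing in $\mathbf q$. For $v<\max_aq_a$, put $\mathbf x=(\mathbf q-v)_+$. Then
$$\partial_v\Phi=1-\sum_a(x_a/\|\mathbf x\|_p)^{p-1}\le0.$$
Since $\check V_h\le\check V_h'\le\max_aQ_h'$, it follows that
$$V_h'(s)\le\Phi\big(\check V_h(s),Q_h'(s,\cdot)\big)\le V_h(s).\tag{E.1}$$

The targets at stage $h$ are among $0$, $\tilde V_{h+1}$, $V_{h+1}'$, $\check V_{h+1}'$ and $(\check V_{h+1}')^2$. Given the old functions, an update of stage $h+1$ is determined by three elements of $\mathcal C_{h+1}$ and one element of the bonus cover. There are at most $J+1$ updates. The number of possible targets is thus at most
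$$5(J+1)(N^3N_b)^{J+1}\le e^{B-\beta}.\qquad∎$$

### E.2 Proof of Lemma C.2

Fix $h$, a difference $\phi$ of two elements of $\mathcal C_h$, and an integer $0\le j\le\lceil\log_2(2LKH)\rceil$. Also fix a pair $(g_*,t)$ of the form $(g_0,\beta)$ or $(g-g_0,B)$. Put
$$\lambda=\frac{t\,2^{-j}}{2\sqrt\beta},\qquad a_i=\Big[\frac{\lambda\phi(z_i)}{\bar\sigma_i^2}\Big]_{[-1/2,1/2]},\qquad \xi_i=\frac{g_*(s_i')-\mathbb P_hg_*(z_i)}{M}.$$
Whether a step is recorded, and its weight, are determined before $s_i'$ is drawn. Also $|\xi_i|\le2$. By Lemma F.1(i), with probability at least $1-e^{-t}$, at all times
$$\sum_ia_i\xi_i\le\sum_ia_i^2\,\mathbb V_hg_*(z_i)/M^2+t.\tag{E.2}$$
There are at most $4LKH$ values of $j$. The union bound over all choices costs at most
$$12LKH^2N^2\big(e^{-\beta}+e^{B-\beta}e^{-B}\big)\le\delta/2.$$

Now take $g$ and $g_0$ as in the lemma. Choose $f_g\in\mathcal C_h$ within $\epsilon$ of $\mathcal T_h(g/M)$. Set $\phi=\hat f[g]-f_g$, $R=\sqrt{\|\phi\|^2+1}\le2LKH$ and $j=\lceil\log_2R\rceil$. Then
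$$\frac{t}{4\sqrt\beta R}\le\lambda\le\frac{t}{2\sqrt\beta R}.$$
By (C.1), $|\phi(z_i)|/\bar\sigma_i^2\le R\sqrt\beta/B$, so no $a_i$ is truncated.

For both choices of $(g_*,t)$, the hypothesis says that $\mathbb V_hg_*(z_i)/M^2\le4\beta\bar\sigma_i^2/t$. Dividing (E.2) by $\lambda$ gives
$$\sum_i\frac{\phi(z_i)\xi_i}{\bar\sigma_i^2}\le\frac{4\lambda\beta R^2}{t}+\frac t\lambda\le6\sqrt\beta R.$$
The noise of $g/M$ is the sum of these two noises. The optimality of $\hat f[g]$ therefore gives
$$\|\phi\|^2\le24\sqrt\beta R+2L\epsilon K/\alpha^2\le24\sqrt\beta R+1.$$
Hence $R\le25\sqrt\beta$ and $|\hat f[g]-\mathcal T_h(g/M)|\le25\sqrt\beta D_{k,h}+\epsilon$.

The same bound holds for $g=g_0=0$. Combining the two bounds with (3.4) completes the proof. ∎

### E.3 Proof of Lemma C.3

All three sequences take values in $[0,100C_0LHM\sqrt\beta]$. Apply Lemma F.1(ii) with $t=\log(12K/\delta)$. Then take a union bound over three sequences, two inequalities and $K$ starting points. ∎

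### E.4 Proof of Lemma C.4

Backward induction on $h$ shows that (C.3) implies $\check Q_h\le Q_h^*\le Q_h$ and $\check V_h\le V_h^*\le V_h$, because $V_h\ge\max_aQ_h$. Subtracting the inequalities in (C.3) gives (C.4). The initial functions satisfy (C.3) with $b_h^\flat=1$. We proceed by induction over updates.

*The regressions are accurate.* Take an earlier sample $z_i$, and mark the functions in force at its time with a superscript $i$. By the induction hypothesis,
$$\mathbb V_hV_{h+1}^*(z_i)\le2\mathbb V_h\check V^i_{h+1}(z_i)+2\mathbb P_hW_{h+1}^i(z_i)\le2v_h^i(z_i)+4y_h^i(z_i)\le\sigma_i^2.$$
Squaring is 2-Lipschitz on $[0,1]$, so $\mathbb V_h(V_{h+1}^*)^2(z_i)\le4\sigma_i^2$.

By Lemma C.1, the targets $\tilde V_{h+1}$, $V_{h+1}'$ and $\check V_{h+1}'$ lie between $\check V_{h+1}^i$ and $V_{h+1}^i$, and so does $V_{h+1}^*$. Every target $g$ thus has a reference $g_0$, the same for all $i$, with $|g-g_0|\le2W_{h+1}^i$. It follows that
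$$\mathbb V_h(g-g_0)(z_i)\le4M\,\mathbb P_hW_{h+1}^i(z_i)\le4My_h^i(z_i)\le4\sigma_i^2\beta/B.$$
By Lemma C.2, every regression in this update has error at most $b_h'$.

*Optimism.* Let $h\ge2$. Where $\tilde Q_h=Q_h$, we have $Q_h'=Q_h$, and the claim follows from $V_{h+1}'\le V_{h+1}$ and $b_h'\le b_h$. Elsewhere $\tilde Q_h\ge\mathcal T_h\tilde V_{h+1}+18b_h'$. The definition of $\tilde V_{h+1}$ gives
$$\Big(1-\frac1p\Big)V_{h+1}+\frac1p\tilde V_{h+1}\ge V_{h+1}'.$$
Averaging as in (3.5) then yields $Q_h'\ge\mathcal T_hV_{h+1}'+18\min\{b_h',1\}$.

The same two cases, without averaging, cover $h=1$. Since $\check Q_1\le\mathcal T_1V_2'$, we also get $Q_1'\le\mathcal T_1V_2'+20b_1'$.

*Pessimism.* Both $\check Q_h$ and $\hat{\mathcal T}_h\check V_{h+1}'-b_h'$ are at most $\mathcal T_h\check V_{h+1}'$. Hence $\check Q_h'\le\mathcal T_h\check V_{h+1}'$ for all $h$. Backward induction gives
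$$\mathcal T_h\check V_{h+1}'\le Q_h^*\le\min\{1,Q_h'\},$$
so the upper truncation of $\check Q_h'$ in (3.6) is inactive. Therefore $\mathcal T_h\check V_{h+1}'-\check Q_h'\le\min\{2b_h',1\}$.

*Variance.* Drop the primes. The numbers $\check Q_h-r_h$ and $\mathbb P_h\check V_{h+1}$ lie in $[-1,1]$ and differ by at most $2b_h$. Their squares differ by at most $4b_h$. Hence
$$|v_h-\mathbb V_h\check V_{h+1}|\le\min\{5b_h,1\}\le y_h,$$
where the last step uses (C.4). ∎

### E.5 Proof of Lemma C.5

Fix $h\ge2$ and $s$, and abbreviate $W=W_h(s)$, $x_a=x_h(s,a)$, $y_a=y_h(s,a)$ and $\omega_a=\omega_h(a\mid s)$. By (C.4), every $y_a$ is positive. The greedy action for $\check Q_h$ has $x_a=y_a$, so $W>0$. Then $\mu_a=(x_a/W)^p$ is a probability vector, and
$$\omega_ay_a=A^{-1/p}W\mu_a.\tag{E.3}$$
With (C.4), this gives
$$W\ge\sum_a\omega_ay_a\ge\sum_a\omega_a\big(18b_h^\flat+\mathbb P_hW_{h+1}\big)(s,a).$$
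Iterating over the stages proves the first two claims.

For the third, let $\Lambda(w)=w\log(eM/w)$ and $\Lambda(0)=0$. This function is concave and increasing on $[0,M]$. We prove $\check V_h-V_h^\pi\le\Lambda(W_h)$ by backward induction.

By (C.3), the greedy policy for $\check Q$ has value at least $\check V_h$. Committing therefore contributes a nonpositive amount. If $\omega_a>0$, then $\check V_h(s)-\check Q_h(s,a)=y_a-x_a$. Using (C.3), the induction hypothesis, Jensen's inequality and (C.4), we get
$$\check V_h(s)-V_h^\pi(s)\le\sum_{a:\,x_a>0}\omega_a\big(y_a-x_a+\Lambda(y_a)\big)\le\sum_{a:\,x_a>0}\omega_ay_a\log\frac{eM}{x_a}.$$
The last step uses $y-x\le y\log(y/x)$.

Put $t=(\log A)/p$. By (E.3), the right side equals
$$e^{-t}W\Big(\log\frac{eM}W+\frac1p\sum_a\mu_a\log\frac1{\mu_a}\Big)\le e^{-t}(1+t)\Lambda(W)\le\Lambda(W).$$
This completes the induction. Finally,
$$V_h-V_h^\pi\le W_h+\Lambda(W_h)=\ell W_h+W_h\log\frac1{KW_h}\le\ell W_h+\frac1K.\qquad∎$$

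### E.6 Proof of Lemma C.6

Put $G_h=\tilde V_h-\check V_h$ for $h\ge2$, with $\tilde V_2$ defined by the same formula as in (3.5). Then
$$G_h=\big(W_h-p(V_h-V_h')\big)_+\in[0,W_h].$$
For $\rho\in[0,1]$ define
$$\varphi(\rho)=\Big(1-\frac{1-\rho}p\Big)^p,\qquad \psi(\rho)=\varphi(\rho)-\varphi(0).$$
The function $\psi$ is convex, $\psi(0)=0$, and $1/e\le\psi'\le1$. We derive a recursion for $\Psi_h=W_h\,\psi(G_h/W_h)$, with $\Psi_{H+1}=0$.

Fix $h\ge2$ and $s$, and use the abbreviations of Section E.5. Let $\rho_a=(\tilde Q_h-\check Q_h)(s,a)/y_a\in[0,1]$.

*From a state to its actions.* By (3.5), $Q_h'(s,a)=Q_h(s,a)-y_a(1-\rho_a)/p$. Since $x_a\le y_a$,
$$\big(Q_h'(s,a)-\check V_h(s)\big)_+\le x_a\Big(1-\frac{1-\rho_a}p\Big).$$
The first inequality in (E.1) now gives
$$\big(V_h'(s)-\check V_h(s)\big)^p\le W^p\sum_a\mu_a\varphi(\rho_a).$$
If $G_h(s)>0$, then $V_h'(s)-\check V_h(s)=W-(W-G_h(s))/p$, so the left side equals $W^p\varphi(G_h(s)/W)$. Thus
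$$\psi(G_h(s)/W)\le\sum_a\mu_a\psi(\rho_a).$$
This inequality is trivial if $G_h(s)=0$. By (E.3), it can be written as
$$\Psi_h(s)\le A^{1/p}\sum_a\omega_a\,y_a\psi(\rho_a).\tag{E.4}$$

*From an action to the next state.* Let $\eta_h=2b_h^\flat+20b_h'$. By the regression bound in Section E.4 and by (C.3),
$$y_a\rho_a\le\big(\mathcal T_h\tilde V_{h+1}+20b_h'-\check Q_h\big)(s,a)\le\big(\mathbb P_hG_{h+1}+\eta_h\big)(s,a).$$
Since $\psi$ is increasing and 1-Lipschitz,
$$y_a\psi(\rho_a)\le\eta_h(s,a)+y_a\,\psi\big(\mathbb P_hG_{h+1}(s,a)/y_a\big).$$
By (C.4), the measure $\mathbb P_h(s'\mid s,a)W_{h+1}(s')/y_a$ has total mass at most 1. Jensen's inequality for this measure, together with $\psi(0)=0$, gives
$$y_a\psi(\rho_a)\le\eta_h(s,a)+\mathbb P_h\Psi_{h+1}(s,a).\tag{E.5}$$

*Conclusion.* Iterate (E.4) and (E.5), and use $A^{H/p}=\sqrt e$ and $G_2\le e\Psi_2$. Lemma C.5 then yields
$$G_2(s)\le e^{3/2}\,\mathbb E_s^\pi\sum_{h\ge2}\chi_h\eta_h(z_h)\le\frac{e^{3/2}}9W_2(s)+20e^{3/2}\,\mathbb E_s^\pi\sum_{h\ge2}\chi_hb_h'(z_h).$$
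Here $e^{3/2}<4.5$. Since $\check V_2'\ge\check V_2$, we also have
$$p(W_2-W_2')\ge p(V_2-V_2')\ge W_2-G_2.$$
Combining the last two displays proves the lemma. ∎

### E.7 Proof of Lemma C.7

Put $\Delta_j=w_j-w_j'\ge0$ and $c_{mj}=\nu_m(\mathbb P_1\Delta_j)\ge0$. By telescoping, $\sum_{j\ge m}\Delta_j\le w_m\le M$. The hypotheses therefore give
$$\sum_{j>m}c_{mj}\le4p\,c_{mm},\qquad c_{mm}\ge\frac{M}{4pK}.$$

Select each index independently with probability $1/(16p)$. Call a selected index $m$ *good* if the sum of $c_{mj}$ over selected $j>m$ is at most $c_{mm}/2$. That sum has mean at most $c_{mm}/4$, so a selected index is good with probability at least $1/2$. For some outcome, the set $\mathcal I$ of good indices thus has size at least $n/(32p)$.

For each $E\subseteq\mathcal I$, Assumption 2.2 gives
$$f_E=\mathcal T_1\Big(\frac1M\sum_{j\in E}\Delta_j\Big)\in\mathcal F_1.$$
Let $E\ne E'$, and let $m$ be the smallest index on which they differ. Earlier terms cancel, and $m$ is good, so
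$$\|f_E-f_{E'}\|_\infty\ge|\nu_m(f_E-f_{E'})|\ge\frac{c_{mm}}{2M}\ge\frac1{8pK}>2\epsilon.$$
No element of $\mathcal C_1$ is within $\epsilon$ of two of these functions. Hence $2^{|\mathcal I|}\le N_1$, which gives $n\le32p\log_2N_1$. ∎

## F Auxiliary Lemmas

**Lemma F.1.** Let $(X_i)$ be an adapted sequence, let $\mathbb E_i$ denote expectation given the past, and let $t>0$. Each inequality below holds for all $n$ simultaneously with probability at least $1-e^{-t}$.

(i) If $|X_i|\le1$ and $\mathbb E_iX_i=0$, then $\sum_{i\le n}X_i\le\sum_{i\le n}\mathbb E_iX_i^2+t$.

(ii) If $0\le X_i\le R$, then $\sum_{i\le n}X_i\le2\sum_{i\le n}\mathbb E_iX_i+Rt$, and $\sum_{i\le n}\mathbb E_iX_i\le2\sum_{i\le n}X_i+2Rt$.

*Proof.* For (i), the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb E_ie^{X_i}\le\exp(\mathbb E_iX_i^2)$. For (ii), rescale to $R=1$ and use $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. In each case, apply Ville's inequality to the resulting exponential supermartingale. ∎
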